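# A SHORT PROOF OF THE MINIMAX RATES FOR BELLMAN-CONVEX REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Bellman updates preserve convexity, the optimal Q function of a continuous Markov decision process can be learned from $\widetilde O(\varepsilon^{-2-(d_s+d_a)/2})$ samples, and an ε-optimal policy from $\widetilde O(\varepsilon^{-2-d_s/2})$. The existing proof combines a duality analysis of convex envelopes with a regret theorem for bandit convex optimization. We give a self-contained proof that needs neither. The envelope error is bounded by taking a subgradient of the envelope itself and completing one square. The sampling points are found by walking uphill on a small sphere and cutting an ellipsoid where the walk stops. One argument gives both upper bounds, with the original hypotheses, accuracy range and dependence on the discount factor. Both matching lower bounds follow from a comparison of two instances.

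**Keywords.** Reinforcement learning, convex value functions, proximal points, sample complexity.

## 1 INTRODUCTION

Learning a Lipschitz function of $d$ variables to uniform accuracy ε requires about $\varepsilon^{-d}$ sampling locations, and reinforcement learning in continuous spaces inherits this cost. The paper *Bellman-Convex Reinforcement Learning in Continuous Markov Decision Processes* (Anonymous, 2027), cited below as [BC], shows that convexity halves the exponent. Its method, Bellman envelope regression (BER), approximately minimizes a Bellman target plus a quadratic centered at each point of a coarse grid. It then fits a convex envelope to the minimizers, called anchors.

The analysis in [BC] has two substantial parts. The envelope is controlled through a bounded-slope Fenchel representation, a stability estimate for proximal maps, and a dual formula obtained from Sion's minimax theorem. The anchors are supplied by the regret theorem of Fokkema et al. (2024) for an online Newton method, which is quoted without proof. We replace both parts and also shorten the lower bounds.

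**One inequality for the envelope.** Let $f$ be the target and $x_j$ its anchors on a grid of mesh $\rho$. Completing a square shows that every convex Lipschitz function $h$ satisfies
$$\sup_x\,(h-f)(x)\le\max_j\,(h-f)(x_j)+O(\rho^2).$$
Taking $h$ to be the fitted envelope bounds its error. The same calculation applies when $h$ depends only on the state, which gives the policy theorem.

**An elementary anchor search.** If a convex function is nearly at a local maximum on a small sphere, then its low values cannot lie far beyond the tangent plane. This provides cuts for the ellipsoid method from averaged function values alone. The procedure is a variant of the pyramid method of Nemirovski and Yudin (1983), and we prove its guarantee in full.

**Lower bounds from a single cap.** We compare a quadratic cost with one rarely sampled perturbation of it. This removes the hypercube of instances and the Assouad reduction.

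The four theorems and the BER scheme are due to [BC], whose theorem numbers we keep. The contribution here is the proof.

## 2 Bellman-Convex MDPs

Put $n=d_s+d_a$ and $B=1/(1-\gamma)$, where $\gamma\in[0,1)$ is the discount factor. We write $|\cdot|$ for the Euclidean norm and $C_d$ for constants depending only on $d$.

The feasible pairs form a known compact convex set $\mathcal X=\{(s,a):s\in\mathcal S,\ a\in\mathcal A(s)\}\subset\mathbb R^n$. The action sets are nonempty and $L_A$-Lipschitz in $s$ for the Hausdorff distance. Sampling at $(s,a)\in\mathcal X$ produces a fresh next state $S'$ and cost $C\in[0,1]$. Policies are stationary and may be randomized. As in [BC], minimizers are selected measurably and only samples are counted.

Define
$$F_v(s,a)=\mathbb E[C+\gamma v(S')\mid s,a],\qquad(\mathcal Bv)(s)=\min_{a\in\mathcal A(s)}F_v(s,a),$$
and let $\mathcal Tq=F_v$ with $v(s)=\min_{a\in\mathcal A(s)}q(s,a)$. The operators $\mathcal B$ and $\mathcal T$ contract the sup norm by γ. Their fixed points are the optimal cost functions $V^\star$ and $Q^\star=F_{V^\star}$.

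Let $\mathcal Q_L$ consist of the convex $L$-Lipschitz functions $\mathcal X\to[0,B]$, and define $\mathcal V_{L_V}$ likewise on $\mathcal S$. The constants below are known to the learner.

**Assumption 2.1.** $\mathcal T$ maps $\mathcal Q_L$ into itself.

**Assumption 2.2.** $\mathcal B$ maps $\mathcal V_{L_V}$ into itself, and $F_v$ is convex and $L_F$-Lipschitz whenever $v\in\mathcal V_{L_V}$.

## 3 Minimax-Optimal $Q^\star$ Learning

We first write BER in a form that covers both learning problems, and then state the bounds for $Q^\star$.

### 3.1 One Round of Envelope Regression

Let $P:\mathbb R^n\to\mathbb R^d$ be either the identity or the projection $(s,a)\mapsto s$. Choose $D>0$ with $|Px|\le D$ on $\mathcal X$. A round has access to unbiased samples in $[0,B]$ of a continuous convex function $f:\mathcal X\to[0,B]$. It approximates
$$g(y)=\min\{f(x):x\in\mathcal X,\ Px=y\},\qquad y\in P\mathcal X,$$
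which is assumed to be $L_0$-Lipschitz. Given a positive number $R\ge L_0$ and an accuracy η, put
$$\mu=D/R,\qquad\rho=\sqrt{\mu\eta}/4,\qquad\beta=\eta/16,\qquad\Lambda=B+DR.$$

**Centers.** Let $u_1,\dots,u_M$ be the points of $(\rho/\sqrt d)\mathbb Z^d$ in $[-2D,2D]^d$. Every point of this cube is within ρ of a center, and $M\le C_d(1+DR/\eta)^{d/2}$.

**Anchors and labels.** Let $\Phi_j(x)=f(x)+|Px-u_j|^2/(2\mu)$. Use samples to choose $x_j\in\mathcal X$ and $t_j\in[0,B]$ so that, with high probability,
$$\Phi_j(x_j)\le\min_{\mathcal X}\Phi_j+\beta,\qquad f(x_j)\le t_j\le f(x_j)+\beta.\tag{1}$$
BER allows any search routine for $x_j$. We use the one in Section C.3.

**Envelope.** Let $H$ be the convex hull of the points $(x_j,t_j)$ and the set $\mathcal X\times\{B\}$. Define
$$E_r(y)=\min_{(x,t)\in H}\{t+r|y-Px|\},\qquad y\in\mathbb R^d.\tag{2}$$
Writing out the convex combinations gives program (10) of [BC]. The round returns $\widehat g=\max\{0,E_{L_0}-e\}$ on $P\mathcal X$. Any offset $e\in[0,\eta]$ is allowed, including zero and the offsets used in [BC].

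### 3.2 The Iteration

For a target accuracy $\varepsilon'\in(0,B/2]$, let $K$ be the least positive integer with $\gamma^KB\le\varepsilon'/2$. Choose round accuracies satisfying
$$\sum_{k=0}^{K-1}\gamma^{K-1-k}\eta_k\le\frac{\varepsilon'}2,\qquad\eta_k\ge\frac{\varepsilon'}{3B},\tag{3}$$
with the convention $0^0=1$. The constant choice $\eta_k=\varepsilon'/(2B)$ works. So does the schedule of [BC],
$$\eta_{K-1-j}=\frac{\varepsilon'\gamma^{(\theta-1)j}}{2G},\qquad\theta=\frac{d+4}{d+6},\qquad G=\sum_{j<K}\gamma^{\theta j},$$
because $G\le1/(1-\gamma^\theta)\le B/\theta\le3B/2$.

The algorithm BER-FQI starts from $Q_0=0$ and obtains $Q_{k+1}$ from a round with target $f=\mathcal TQ_k$ and accuracy $\eta_k$. It uses $P=I$, $L_0=R=L$ and $\varepsilon'=\varepsilon$. Its samples are $C+\gamma\min_{a\in\mathcal A(S')}Q_k(S',a)$. We assume $L>0$. If $L=0$, every target is constant, and a round reduces to one empirical mean and Hoeffding's inequality.

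### 3.3 Sample Complexity Guarantees

**Theorem 3.1 (Upper bound for $Q^\star$).** *Suppose Assumption 2.1 holds, $0<\varepsilon\le B/2$ and $0<\delta<1/2$. With probability at least $1-\delta$, BER-FQI returns $Q_K$ with $\|Q_K-Q^\star\|_\infty\le\varepsilon$. It always uses at most*
$$C_n\,\frac{\Lambda^2B^3}{\varepsilon^2}\Big(1+\frac{BDL}{\varepsilon}\Big)^{n/2}\log^4\frac{nB\Lambda}{\varepsilon\delta}$$
*samples.*

**Discussion.** Since $B/\varepsilon\ge1$ and $B\le1/(1-\gamma^\theta)$, this is
$$\widetilde O\left(C_n\Lambda^2(1+DL)^{n/2}\,\frac{\varepsilon^{-2-n/2}}{(1-\gamma^{(n+4)/(n+6)})^{n/2+3}}\right),$$
which is bound (1) of [BC]. As there, the problem constants may appear inside the logarithm, and its exponent is universal. For $\varepsilon\le BDL$, the factor $1+DL$ can be replaced by $2DL$. This recovers the explicit constant (7) of [BC], up to its unspecified dimensional factor. That constant vanishes as $L\to0$, so some such restriction is necessary.

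**Theorem 3.2 (Lower bound for $Q^\star$).** *Let $d_s,d_a\ge1$, $\mathcal X=[-1,1]^n$, $\gamma\in[0,1)$ and $\delta_0\in(0,1/2)$. There is $c_0=c_0(n,\delta_0)>0$ with the following property for all small ε. Any algorithm using at most $c_0\varepsilon^{-2-n/2}$ samples has $\|\widehat Q-Q^\star\|_\infty\ge\varepsilon$ with probability at least $\delta_0$ on some MDP satisfying both assumptions.*

## 4 Minimax-Optimal Policy Learning

Taking $P$ to be the state projection makes the number of centers independent of the action dimension.

### 4.1 Fitted Values and Action Extraction

Let $G_s,G_a$ satisfy
$$|F_v(s,a)-F_v(\bar s,\bar a)|\le G_s|s-\bar s|+G_a|a-\bar a|\tag{4}$$
on $\mathcal X$ for all $v\in\mathcal V_{L_V}$. The choice $G_s=G_a=L_F$ is always valid.

The algorithm State-BER-VI starts from $v_0=0$ and obtains $v_{k+1}$ from a round with target $f=F_{v_k}$, sampled as $C+\gamma v_k(S')$. It uses $P(s,a)=s$, $L_0=L_V$, $\varepsilon'=\varepsilon/(2B)$ and any positive $R\ge\max\{L_V,G_s+L_AG_a\}$. Thus $d=d_s$ and $g=\mathcal Bv_k$.

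With $H$ from the last round, $\widehat\pi(s)$ is the $a$-component of a solution of
$$U(s)=\min\{t+G_s|s-\bar s|+G_a|a-\bar a|:\ a\in\mathcal A(s),\ (\bar s,\bar a,t)\in H\}.\tag{5}$$
This is the extraction program of [BC].

### 4.2 Sample Complexity Guarantees

**Theorem 4.1 (Upper bound for policies).** *Suppose Assumption 2.2 holds, $0<\varepsilon\le B/2$ and $0<\delta<1/2$. With probability at least $1-\delta$, State-BER-VI returns $\widehat\pi$ with $\|V^{\widehat\pi}-V^\star\|_\infty\le\varepsilon$. It always uses at most*
$$C_{d_s}n^{15}\Lambda^2(1+DR)^{d_s/2}\,\frac{\{(1-\gamma)\varepsilon\}^{-2-d_s/2}}{(1-\gamma)^{d_s/2+3}}\,\log^4\frac{nB\Lambda}{\varepsilon\delta}$$
*samples.*

**Discussion.** Since $1-\gamma\ge1-\gamma^\theta$, this gives bound (3) of [BC], including a prefactor polynomial in the action dimension. The degree 15 is larger than the degree obtained in the appendix of [BC]. It comes only from the search routine, which we use only through (1). Our proof therefore also applies to the routine chosen in [BC], with that routine's polynomial and logarithmic factors.

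**Theorem 4.2 (Lower bound for policies).** *In the setting of Theorem 3.2, there is $c_0=c_0(n,\delta_0)>0$ with the following property for all small ε. Any algorithm using at most $c_0\{(1-\gamma)\varepsilon\}^{-2-d_s/2}$ samples has $\|V^{\widehat\pi}-V^\star\|_\infty\ge\varepsilon$ with probability at least $\delta_0$ on some MDP satisfying both assumptions.*

## 5 Conclusion

The exponent $2+d/2$ has two elementary sources. Missing the ideal center by ρ costs only $O(\rho^2)$, so $O(\varepsilon^{-d/2})$ anchors suffice. Each anchor requires polylogarithmically many function values at accuracy of order ε, and each value costs $\widetilde O(\varepsilon^{-2})$ samples. We have not tried to optimize the dimensional constants or the powers of $1-\gamma$.

## REFERENCES

A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM Journal on Optimization*, 23(1):213–240, 2013.

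P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan. Geometric approximation via coresets. In *Combinatorial and Computational Geometry*, MSRI Publications 52, 2005.

Anonymous. [BC] Bellman-convex reinforcement learning in continuous Markov decision processes. Submission to ICLR, 2027.

A. Bonito, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and J. W. Siegel. Sampling and reconstruction of convex functions. arXiv:2606.04190, 2026.

E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

A. Carpentier. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. arXiv:2406.18672, 2024.

T. M. Chan. Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry*, 35:20–35, 2006.

R. A. DeVore and V. N. Temlyakov. Convex optimization on Banach spaces. arXiv:1401.0334, 2014.

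R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10(3):227–236, 1974.

H. Fokkema, D. van der Hoeven, T. Lattimore, and J. J. Mayo. Online Newton method for bandit convex optimisation. arXiv:2406.06506, 2024.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

S. Har-Peled and M. Jones. A proof of Dudley's convex approximation. arXiv:1912.01977, 2019.

F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, pages 187–204, 1948.

A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

M. Obozov, D. Dvinskikh, and A. Gasnikov. Stochastic convex optimization with one-point feedback: Breaking the cubic barrier on every convex body. arXiv:2612.49284, 2026.

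A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Appendix Roadmap

| Part | Content |
|---|---|
| Section B | Earlier work and the origin of each idea |
| Section C | Both upper bounds, followed by the lemmas they use |
| Section D | Both lower bounds |

Besides Bellman contraction, separating hyperplanes and the existence of subgradients, we use the following textbook facts.

- **John (1948).** A convex body in $\mathbb R^n$ lies in an ellipsoid of at most $n^n$ times its volume.
- **Hoeffding.** The average of $k$ independent variables in $[0,1]$ misses its mean by more than ξ with probability at most $2\exp(-2k\xi^2)$.
- **Pinsker.** $\mathrm{TV}^2\le\mathrm{KL}/2$. This and the chain rule for relative entropy are needed only in Section D.

## B Literature Review

**Approximation of Convex Sets and Functions.** Projecting a $\sqrt\varepsilon$-net onto a convex body to obtain an ε-approximation goes back to Dudley (1974) and Bronshteyn and Ivanov (1975). Har-Peled and Jones (2019) give a short account. Versions with approximate nearest neighbors in arbitrary point sets underlie the construction of ε-kernels (Chan, 2006; Agarwal et al., 2005). Lemma C.2 is a functional form of this classical principle. The simplification over [BC] comes from applying it directly to the fitted envelope. Adaptivity is necessary, since $N$ sites fixed in advance give uniform error of order $N^{-1/d}$ even without noise (Bonito et al., 2026).

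**Convex Optimization from Noisy Values.** The rate in Lemma C.3 is known. Moving to a higher vertex of a flat pyramid until a cut becomes available is the idea of Nemirovski and Yudin (1983), developed for bandits by Agarwal et al. (2013). Shallow ellipsoid cuts are treated by Grötschel et al. (1988). Carpentier (2024) bounds an uphill search by geometric growth, as we do, within a center-of-gravity method based on smoothed gradients. Our variant keeps the apex on one fixed sphere and has a single stopping test.

Nested one-dimensional search is also elementary (DeVore and Temlyakov, 2014). Its power of the logarithm grows with the dimension, however, so it would give weaker theorems. More elaborate methods have much better dimension dependence than ours (Fokkema et al., 2024; Obozov et al., 2026).

**Lower Bounds.** The raised tangent planes, their placement and the self-loop transitions in Section D come from [BC]. Perturbing a rarely sampled location is the usual bandit form of the two-point method (Tsybakov, 2009, Chapter 2).

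## C Proof of Theorems 3.1 and 4.1

We deduce both theorems in three steps from the following lemma, which is proved afterwards.

**Lemma C.1 (One round).** *In the setting of Section 3.1, let $0<\eta\le B$ and $0<\delta<1/2$. A round can be carried out with at most*
$$C_d\,n^{15}(\Lambda/\eta)^2(1+DR/\eta)^{d/2}\log^3\frac{2n\Lambda}{\eta\delta}$$
*samples. Its output is always convex, $L_0$-Lipschitz and $[0,B]$-valued. With probability at least $1-\delta$, every $(x,t)\in H$ has $f(x)\le t$, and on $P\mathcal X$,*
$$E_R\le g+\eta,\qquad|\widehat g-g|\le\eta.$$

**Step 1: Iterate.** By the lemma, the iterates stay in $\mathcal Q_L$ or $\mathcal V_{L_V}$, respectively. The corresponding assumption then supplies the hypotheses of the next round, whose samples lie in $[0,1+\gamma B]=[0,B]$. Also $\eta_k\le B$, by (3) and $\gamma^{K-1}B>\varepsilon'/2$.

Apply the lemma conditionally on the past, with failure probability $\delta/K$ in each round. With probability at least $1-\delta$ all rounds succeed. By contraction, the $k$th iterate is then within $\Delta_k$ of the fixed point, where
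$$\Delta_0=B,\qquad\Delta_{k+1}=\gamma\Delta_k+\eta_k.$$
Condition (3) and the choice of $K$ give $\Delta_K\le\varepsilon'$. This is the accuracy claim of Theorem 3.1.

**Step 2: Evaluate the policy.** Let $v=v_{K-1}$. Then
$$F_v(s,\widehat\pi(s))\le U(s)\le E_R(s)\le(\mathcal Bv)(s)+\eta_{K-1}.$$
The first inequality follows from (4), because $F_v(\bar s,\bar a)\le t$ on $H$. The second holds because each $(\bar s,\bar a)\in\mathcal X$ admits $a\in\mathcal A(s)$ with $|a-\bar a|\le L_A|s-\bar s|$. The third is Lemma C.1.

Replacing $v$ by $V^\star$ changes each end by at most $\gamma\Delta_{K-1}$, so
$$0\le Q^\star(s,\widehat\pi(s))-V^\star(s)\le\eta_{K-1}+2\gamma\Delta_{K-1}\le2\varepsilon'.$$
Hence $\|V^{\widehat\pi}-V^\star\|_\infty\le2\varepsilon'+\gamma\|V^{\widehat\pi}-V^\star\|_\infty$, and this norm is at most $2B\varepsilon'=\varepsilon$.

**Step 3: Add the costs.** There are $K\le2B\log(2B/\varepsilon')$ rounds, each with $\eta_k\ge\varepsilon'/(3B)$. Their total cost is at most
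$$C_d\,n^{15}\,\frac{\Lambda^2B^3}{\varepsilon'^2}\Big(1+\frac{BDR}{\varepsilon'}\Big)^{d/2}\log^4\frac{nB\Lambda}{\varepsilon'\delta}.$$
For Theorem 3.1, take $d=n$ and $\varepsilon'=\varepsilon$. For Theorem 4.1, take $d=d_s$ and $\varepsilon'=\varepsilon/(2B)$, and use $1+BDR/\varepsilon'\le(1+DR)B/\varepsilon'$. □

### C.1 Proof of Lemma C.1

**Step 1: Obtain anchors and labels.** Adding the known quadratic to a sample of $f$ gives an unbiased sample of $\Phi_j$. It lies in $[0,5d\Lambda]$, since $|Px-u_j|\le3\sqrt d\,D$. Obtain $x_j$ by applying Lemma C.3 below to $\Phi_j/(5d\Lambda)$, with $\alpha=\beta/(15d\Lambda)$ and failure probability $\delta/(2M)$.

Next, average $\lceil2B^2\beta^{-2}\log(4M/\delta)\rceil$ fresh samples of $f(x_j)$, add $\beta/2$, and truncate at $B$ to obtain $t_j$. By Hoeffding's inequality and a union bound, (1) holds for all $j$ with probability at least $1-\delta$. Multiplying the cost per center by $M\le C_d(1+DR/\eta)^{d/2}$ gives the sample bound.

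**Step 2: Bound the envelope.** Let $L_0\le r\le R$. By (2), $E_r$ is convex, nonnegative and $r$-Lipschitz on all of $\mathbb R^d$. It satisfies $E_r(Px_j)\le t_j$, and $E_r\le B$ on $P\mathcal X$. Thus $\widehat g$ has the stated shape whatever the samples are.

Now assume (1). The epigraph of $f$ is convex and contains the generators of $H$, so $f(x)\le t$ on $H$. For $(x,t)\in H$ and $y\in P\mathcal X$ we therefore have
$$t+r|y-Px|\ge g(Px)+r|y-Px|\ge g(y),$$
which gives $E_r\ge g$. In the other direction, Lemma C.2 with $h=E_r$ gives
$$E_r(Px)-f(x)\le2\beta+\frac{\rho^2}{2\mu}<\eta\qquad(x\in\mathcal X).$$
Choosing $x$ to attain $g(y)$ yields $E_r(y)\le g(y)+\eta$. Subtracting $e\in[0,\eta]$ leaves an error of at most η, and truncating at zero cannot increase it. □

### C.2 The Deterministic Ingredient

The next lemma does the work of Lemmas C.2–C.5 of [BC]. Its proof does not use convexity of $f$.

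**Lemma C.2 (Anchor inequality).** *Suppose $\Phi_j(x_j)\le\min_{\mathcal X}\Phi_j+\beta$ for all $j$. For every convex $R$-Lipschitz $h:\mathbb R^d\to\mathbb R$ and every $x\in\mathcal X$, there is $j$ with*
$$h(Px)-f(x)\le h(Px_j)-f(x_j)+\beta+\frac{\rho^2}{2\mu}.$$

*Proof.* Let $p$ be a subgradient of $h$ at $y=Px$. Since $|y+\mu p|\le D+\mu R=2D$, some center satisfies $|y+\mu p-u_j|\le\rho$. Put $y_j=Px_j$. Adding the subgradient inequality to $\Phi_j(x_j)\le\Phi_j(x)+\beta$ gives
$$\begin{aligned}
h(y)-h(y_j)+f(x_j)-f(x)&\le\beta+\langle p,y-y_j\rangle+\frac{|y-u_j|^2-|y_j-u_j|^2}{2\mu}\\
&=\beta+\frac{|y+\mu p-u_j|^2-|y_j+\mu p-u_j|^2}{2\mu}\le\beta+\frac{\rho^2}{2\mu}.\qquad\square
\end{aligned}$$

### C.3 The Stochastic Ingredient

**Lemma C.3 (Anchor search).** *Let $X\subset\mathbb R^n$ be a known nonempty compact convex set. Let $\psi:X\to[0,1]$ be continuous and convex, with fresh unbiased samples in $[0,1]$ available at each point. For $\alpha,\delta\in(0,1)$, one can use $O(n^{15}\alpha^{-2}\log^3(2n/(\alpha\delta)))$ samples to find $x\in X$ with $\psi(x)\le\min\psi+3\alpha$ with probability at least $1-\delta$.*

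*Proof.* Restrict to the affine hull of $X$ and, if necessary, add dummy coordinates ranging over $[0,1]$. We may then assume that $X$ has interior and $n\ge2$. Put
$$b=\frac1{8n},\qquad\sigma=\frac{2b^3}{n+b^2},\qquad\xi=\frac{\sigma\alpha}6.$$
Until Step 4, suppose that each requested value is available as an estimate $\widehat\psi\in[0,1]$ with error at most ξ.

**Step 1: Walk uphill on a sphere.** Suppose $X$ contains the ball $|z|\le b$. At a point $z$ of its boundary, choose an orthonormal basis with $z=b\mathbf e_1$. The *neighbors* of $z$ are
$$(b-\sigma)\mathbf e_1\pm\frac{\sigma\sqrt n}b\,\mathbf e_i,\qquad2\le i\le n.$$
The choice of σ puts them on the same sphere. Start at any point $z_0$ of the sphere and set $\ell=\widehat\psi(z_0)-\alpha$. Move from $z$ to a neighbor $z'$ as long as one satisfies
$$\widehat\psi(z')-\ell\ge(1+\sigma/2)\big(\widehat\psi(z)-\ell\big).$$
The height $\widehat\psi-\ell$ starts at α and never exceeds 2, so the walk stops after $O(\sigma^{-1}\log(2/\alpha))$ moves. We claim that, in the basis of its last point $z$,
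$$y\in X,\quad|y|\le1,\quad\psi(y)\le\ell\qquad\Longrightarrow\qquad y_1\le2b.\tag{6}$$

Suppose instead that $y_1>2b$. Then $\kappa=\sigma/(y_1-b)$ lies in $[\sigma,\sigma/b]$. The point
$$w=z+\kappa(z-y)=(b-\sigma)\mathbf e_1-\kappa\sum_{i\ge2}y_i\mathbf e_i$$
is in the convex hull of the neighbors, because $\kappa\sum_{i\ge2}|y_i|\le\sigma\sqrt n/b$. We have $z=(w+\kappa y)/(1+\kappa)$ and $\psi(y)\le\ell\le\psi(z)$. By convexity, some neighbor $z'$ satisfies
$$\psi(z')-\ell\ge\psi(w)-\ell\ge(1+\sigma)\big(\psi(z)-\ell\big).$$
Passing to estimates loses at most $3\xi=\sigma\alpha/2\le(\sigma/2)(\widehat\psi(z)-\ell)$. The walk could therefore have moved to $z'$. This contradiction proves (6).

**Step 2: Shrink an ellipsoid.** Points of the unit ball with $y_1\le2b$ satisfy $|y|^2+(y_1+1)(y_1-2b)/n\le1$. Completing the square shows that they lie in the ellipsoid
$$\Big(1+\frac1n\Big)\Big(y_1+\frac{1-2b}{2(n+1)}\Big)^2+\sum_{i\ge2}y_i^2\le1+\frac1{2n^2}.\tag{7}$$
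Since $\log(1+1/n)\ge2/(3n)$, its volume relative to the unit ball is
$$\Big(1+\frac1{2n^2}\Big)^{n/2}\Big(1+\frac1n\Big)^{-1/2}\le\exp\Big(-\frac1{12n}\Big).$$

**Step 3: Repeat.** Start with an ellipsoid containing $X$ of volume at most $n^n\operatorname{vol}X$, and perform $J=\lfloor12n^2\log(n/\alpha)\rfloor+1$ stages. In each stage, use affine coordinates in which the current ellipsoid is the unit ball.

- If $X$ contains the ball $|z|\le b$, run the walk and use its final basis.
- Otherwise, separate a point of that ball from $X$ to obtain an orthonormal basis in which $y_1\le b$ on $X$.

In both cases, pass to the ellipsoid (7). At the end, return the starting point $z_0$ with the smallest estimate among all the walks.

Let $x^\star$ minimize ψ. On $X_\alpha=(1-\alpha)x^\star+\alpha X\subseteq X$ we have $\psi\le\min\psi+\alpha$. This set has volume $\alpha^n\operatorname{vol}X$, which exceeds that of the last ellipsoid. Some stage therefore discards a point $y\in X_\alpha$, and in that stage $|y|\le1$ and $y_1>2b$. The stage must have run a walk, so the output is defined whatever the estimates are. By (6),
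$$\widehat\psi(z_0)-\alpha=\ell<\psi(y)\le\min\psi+\alpha.$$
The returned point thus has value at most $\min\psi+2\alpha+\xi\le\min\psi+3\alpha$.

**Step 4: Estimate by averaging.** Since $1/\sigma=O(n^4)$, the procedure requests at most
$$m=O\big(Jn\sigma^{-1}\log(2/\alpha)\big)=O\big(n^7\log^2(2n/\alpha)\big)$$
values, whether or not the estimates are accurate. Answer each request with the average of $\lceil\xi^{-2}\log(2m/\delta)\rceil$ fresh samples. By Hoeffding's inequality, applied conditionally on earlier requests, all errors are at most ξ with probability at least $1-\delta$. As $\xi^{-2}=O(n^8\alpha^{-2})$, the sample bound follows. □

## D Proof of Theorems 3.2 and 4.2

We construct many alternatives to one quadratic instance, show that each requires a different answer from that instance, and select one that is rarely sampled. Let $d=n$ for Theorem 3.2 and $d=d_s$ for Theorem 4.2.

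**Step 1: Define the instances.** Put $\lambda=1/(4n+4)$ and $h=\lambda r^2$, where $0<r\le1$. Use the transition $S'=s$ and Bernoulli costs with mean either
$$c(x)=\tfrac14+\lambda|x|^2\qquad\text{or}\qquad c_z(x)=\tfrac14+\lambda\max\{|x|^2,\ 2\langle z,x\rangle-|z|^2+r^2\},$$
where $z\in\mathcal X$. These means are convex, 1-Lipschitz and lie in $[1/4,1/2]$. Their difference is
$$c_z(x)-c(x)=\lambda\,(r^2-|x-z|^2)_+.$$
Minimizing over a fixed convex action set preserves convexity and Lipschitz constants. Since $1+\gamma B=B$, both assumptions hold with $L=L_V=L_F=B$.

Let Γ be a grid of spacing $2r$ in $[-1,1]^d$ with at least $r^{-d}$ points.

**Step 2: Show that no answer fits both instances.** For $Q^\star$ recovery, take $z\in\Gamma$ and $h=2\varepsilon$. The base instance has $Q^\star(s,a)=c(s,a)+\gamma B\min_{a'}c(s,a')$, and likewise for $c_z$. Since $c_z\ge c$, the two optimal Q functions differ by at least $h$ at $z$. No estimate has error below ε for both.

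For policy learning, take $z=(s,r\mathbf e_1/2)$ with $s\in\Gamma$, and $h=8\varepsilon/B$. At state $s$, up to a common constant, the two costs are
$$\lambda|a|^2\qquad\text{and}\qquad\lambda\max\{|a|^2,\ ra_1+3r^2/4\}.$$
The first has minimum zero, and the second equals $\lambda r^2/4$ at $a=-r\mathbf e_1/2$. The two excess costs of any action therefore sum to at least
$$\lambda(a_1^2+ra_1+r^2/2)\ge h/4.$$
The state never changes, so the two value errors of any policy sum to at least $Bh/4=2\varepsilon$. Again no answer has error below ε for both.

**Step 3: Select a rarely sampled cap.** In either problem there are at least $r^{-d}$ choices of $z$, and the open balls of radius $r$ around them are disjoint. Run an algorithm with budget $N$ on the base instance. One of these balls receives at most $Nr^d$ samples in expectation. Fix its center $z$.

Let $\mathbb P$ and $\mathbb P_z$ be the laws of the algorithm's history and output on the two instances. For $p,q\in[1/4,1/2]$,
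$$\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q))\le\frac{(p-q)^2}{q(1-q)}\le6(p-q)^2.$$
The chain rule and Pinsker's inequality give
$$\mathrm{TV}(\mathbb P,\mathbb P_z)^2\le3h^2Nr^d=3N\lambda^{-d/2}h^{2+d/2}.$$
Thus $\mathrm{TV}\le1-2\delta_0$ whenever $N\le\frac13(1-2\delta_0)^2\lambda^{d/2}h^{-2-d/2}$.

By Step 2 the two success events are disjoint. The failure probabilities therefore sum to at least $1-\mathrm{TV}\ge2\delta_0$, and one of them is at least $\delta_0$. Substituting $h=2\varepsilon$ or $h=8(1-\gamma)\varepsilon$ proves the two theorems for all ε small enough that $r\le1$. □
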